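\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\title{\LARGE \bf
The Exponential Cost of High-Precision Multivariate Gaussian Probabilities:
Base Two Suffices and, under SETH, Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the cost of computing $k$ bits of the Gaussian probability of a rational polyhedron with $m$ constraints and input length $L$. We prove that a dynamic program over subsets of constraints takes deterministic time $2^m\poly(L,k)$, even for relative error and with no nondegeneracy assumption. Our main result is that the base two is optimal under the Strong Exponential Time Hypothesis (SETH). For no $\delta>0$ is there an algorithm with running time $(2-\delta)^m\poly(L,k)$, even for centered orthant probabilities whose covariance is close to the identity. Under the Exponential Time Hypothesis we also exclude time $2^{o(m+k)}\poly(L)$ for general thresholds.
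\end{abstract}

\section{Introduction}

The probability that a Gaussian vector satisfies $m$ linear inequalities is needed in chance constrained control, in probit models and in multiple testing~\cite{GenzBretz}. When the thresholds are zero and the covariance is nonsingular, it is the normalized volume of a spherical simplex, a quantity that goes back to Schl\"afli~\cite{Schlafli}. Jones and Peet~\cite{JonesPeet} expressed this probability as the value of a dynamic program and derived an a priori error bound for its discretization. Their scheme reaches any accuracy $\eps$, but their bound calls for a grid whose size grows at least like $\eps^{-2m}$. In this paper we ask for the least possible cost of such a guarantee. Let $L$ be the input length and $k=\log_2(1/\eps)$. We prove the following.
\begin{itemize}
\item Time $2^m\poly(L,k)$ suffices for every rational instance, for additive and for relative error (Theorem~\ref{thm:upper}).
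\item Under the Strong Exponential Time Hypothesis (SETH), time $(2-\delta)^m\poly(L,k)$ does not suffice for any $\delta>0$. This holds already for zero thresholds and covariances within any fixed inverse polynomial distance of the identity (Theorem~\ref{thm:seth}).
\item Under the Exponential Time Hypothesis (ETH), time $2^{o(m+k)}\poly(L)$ does not suffice for general thresholds (Theorem~\ref{thm:eth}). In particular no method costs $\poly(L)\,\eps^{-o(1)}$.
\end{itemize}
The second statement is the main result. Together with the first it fixes, under SETH, the base of the exponential for all algorithms that are polynomial in the number of digits.

Existing methods fall broadly into two groups. Sampling methods~\cite{Genz,CousinsVempala} handle large $m$, at a cost that is a power of $1/\eps$. Deterministic methods for large $m$ include pseudorandom generators~\cite{HKM}, whose cost grows still faster with $1/\eps$, and an algorithm for a restricted class of Gaussian integrals~\cite{Barvinok}. The second group aims at high accuracy for moderate $m$. It includes Plackett's reduction formula~\cite{Plackett}, the dissection into factorially many orthoschemes of Miwa, Hayter and Kuriki~\cite{MHK}, and series and integral formulas for solid angles~\cite{Ribando,Schange}. The closest works to ours are those of Koyama and Takemura~\cite{KT} and Nomura~\cite{Nomura}, who solve systems with one unknown function for each subset of constraints. The recursion we use is of their kind, and we do not claim the count of $2^m$ subproblems as new. What Theorem~\ref{thm:upper} adds is a bit complexity that is polynomial in $k$ and $L$, however singular the covariance and however small the probability.

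Much less was known about lower bounds. The cone defined by a partial order on $T$ coordinates has Gaussian probability equal to its number of linear extensions divided by $T!$. High-precision evaluation is therefore \#P-hard by~\cite{BW}. Related hardness results hold for volumes~\cite{DF} and for integrals of polynomials over a simplex~\cite{Baldoni}. These results leave room for algorithms with running time $1.01^m$. We know of no earlier lower bound that matches the $2^m$ subproblems of~\cite{KT,Nomura}.

A matching bound can spend only about one constraint on each Boolean variable, so there is no room for clause gadgets. We find the clauses inside an inverse matrix instead. By inclusion and exclusion, the probability that all coordinates are at most $z$ is a sum over subsets $S$ of terms containing $\exp(-z^2q(S)/2)$, where $q(S)=\one^\top\Sigma_S^{-1}\one$. For $\Sigma$ near the identity, $q(S)$ is a generating function for weighted walks that stay in $S$. We choose the weights so that the leading digits of $q(S)$ tell whether $S$ satisfies a given formula. On the ray $\arg z=\pi/4$ the numbers $q(S)$ become frequencies, and a Gaussian window detects whether a given frequency is present. The required complex values are recovered by interpolation from ordinary orthant probabilities. Walk counting with inclusion and exclusion is familiar from algorithms for Hamiltonian paths~\cite{Karp}, the tail formula is the multivariate Mills ratio~\cite{Savage}, and interpolation is a standard tool in counting reductions~\cite{Valiant}.

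The paper proceeds as follows. Section~\ref{sec:bellman} gives the recursion and Section~\ref{sec:solve} bounds the cost of solving it. Section~\ref{sec:seth} proves the matching lower bound and can be read independently of these two. Section~\ref{sec:eth} treats linearly many bits, and Section~\ref{sec:conclusion} concludes.

\section{Notation}

We write $[m]=\{1,\dots,m\}$, $\im=\sqrt{-1}$, and $\one$ for a vector of ones. Inequalities between vectors hold coordinatewise. For a set $S$ of indices, $b_S$ is the corresponding subvector and $\Sigma_S$ the principal submatrix. The Euclidean norm is $|\cdot|$ and the operator norm is $\norm{\cdot}$.

The standard normal density and distribution function are $\phi$ and $\Phi$. Both are entire. Since $\Phi(z)=\int_{-\infty}^0\phi(x+z)dx$, we have $|\Phi(z)|\le e^{(\IM z)^2/2}$.

For a positive semidefinite $\Sigma\in\R^{m\times m}$ and $b\in\R^m$ we put
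\[
p(\Sigma,b)=\Prob(X\le b),\qquad X\sim\mathcal N(0,\Sigma).
\]
We call $p(\Sigma,0)$ a centered orthant probability. All inputs are rational and $L$ is their total binary length. To compute a number \emph{to $k$ bits} is to return a rational within $2^{-k}$ of it. Time is counted in bit operations with random access to memory.

\begin{rem}
The standard Gaussian measure of $\mathcal P=\{x\in\R^T:Ax\le b\}$, which is the quantity evaluated in~\cite{JonesPeet}, equals $p(AA^\top,b)$. Conversely, a rational positive semidefinite $\Sigma$ can be factored as $AA^\top$ with $A$ rational in polynomial time. Symmetric elimination reduces this to writing each pivot $u/v=uv/v^2$ as a sum of rational squares, and each term of the binary expansion of $uv$ is a square or twice a square. We use both forms of the input; $m$ is the same in each.
\end{rem}

An $r$-CNF is a conjunction of clauses, each with at most $r$ literals on distinct variables. SETH states that for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNFs on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. ETH states that for some $c>0$ satisfiability of $3$-CNFs cannot be decided in time $O(2^{cn})$; see~\cite{IP,IPZ}. Their randomized versions refer to algorithms that are correct with probability at least $2/3$.

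For a power series $f(w)=\sum_jf_jw^j$ we write $\norm{f}_1=\sum_j|f_j|$, and $\Pi_Nf$ for its part of degree at most $N$. This norm is submultiplicative. If $f$ is holomorphic with $|f|\le B$ on $|w|\le2$, then Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\norm{f}_1\le2B,\qquad \norm{f-\Pi_Nf}_1\le2^{-N}B.
\end{equation}

\section{Gaussian probabilities satisfy a Bellman equation over subsets of constraints}\label{sec:bellman}

Let $\Sigma$ be positive definite. For $S\subseteq[m]$ and $i\notin S$, let $\Sigma_{i,S}$ be the part of row $i$ in the columns $S$, and define
\begin{align*}
X_i^S&=X_i-\Sigma_{i,S}\Sigma_S^{-1}X_S,\\
b_i^S&=b_i-\Sigma_{i,S}\Sigma_S^{-1}b_S,\\
h_{S,i}&=b_i^S\big/\sqrt{\operatorname{Var}X_i^S}.
\end{align*}
The state of the dynamic program is a subset $S$ and a scalar $z$. Its value function is
\[
F_S(z)=\Prob\big(X_i^S\le zb_i^S\text{ for all }i\notin S\big).
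\]
Thus $F_{[m]}\equiv1$ and $F_\emptyset(1)=p(\Sigma,b)$.

\begin{defn}
The pair $(\Sigma,b)$ is \emph{regular} if $\Sigma$ is positive definite and no $h_{S,i}$ is zero.
\end{defn}

\begin{lem}\label{lem:regular}
Given $(\Sigma,b)$ with all $\Sigma_{ii}>0$, one can compute in time $\poly(L,k)$ a regular pair $(\Sigma',b')$ of the same dimension with $|p(\Sigma,b)-p(\Sigma',b')|\le2^{-k}$.
\end{lem}
\begin{proof}
Put $\Sigma'=\Sigma+\tau^2I$ and $b_i'=b_i+\theta^i$, where $0<\theta\le\tau\le1$. Let $G$ be a standard Gaussian vector independent of $X$. If exactly one of $X\le b$ and $X+\tau G\le b'$ holds, then $|X_i-b_i|\le\tau(1+|G_i|)$ for some $i$. This has probability at most $\sum_i2\tau/\sqrt{\Sigma_{ii}}$, which is at most $2^{-k}$ for a suitable $\tau=2^{-\poly(L,k)}$.

Fix this $\tau$. Each $(b')_i^S$ is a polynomial in $\theta$ in which $\theta^i$ has coefficient one. By Cramer's rule its coefficients have length $\poly(L,k)$, uniformly in $S$. By Cauchy's root bound its nonzero roots have modulus at least $2^{-\poly(L,k)}$. We take $\theta$ below this bound.
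\end{proof}

For a regular pair put $c_S=1$ if $h_{S,i}>0$ for all $i\notin S$, and $c_S=0$ otherwise. Put $h_*=\min_{S,i}|h_{S,i}|$. Each $h_{S,i}^2$ is a nonzero rational of polynomial length, so $h_*\ge2^{-\poly(L)}$.

\begin{prop}\label{prop:bellman}
For a regular pair and $z>0$,
\begin{align}
&F_S'(z)=\sum_{i\notin S}h_{S,i}\,\phi(zh_{S,i})\,F_{S\cup\{i\}}(z),\label{eq:ode}\\
&|F_S(z)-c_S|\le m\,\Phi(-zh_*).\label{eq:terminal}
\end{align}
Moreover $F_S$ extends holomorphically to the sector $|\arg z|<\pi/8$, where $|F_S|\le(m-|S|+1)!$.
\end{prop}
\begin{proof}
The derivative of a Gaussian distribution function in its $i$th threshold is the $i$th marginal density times the conditional probability of the other inequalities. For $j\notin S\cup\{i\}$, let $\beta$ be the regression coefficient of $X_j^S$ on $X_i^S$. Then
\[
X_j^{S\cup\{i\}}=X_j^S-\beta X_i^S,\qquad b_j^{S\cup\{i\}}=b_j^S-\beta b_i^S,
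\]
and these residuals are jointly independent of $X_i^S$. The conditional probability given $X_i^S=zb_i^S$ is therefore $F_{S\cup\{i\}}(z)$, and the chain rule gives~\eqref{eq:ode}.

If $c_S=1$, then~\eqref{eq:terminal} is a union bound. If $c_S=0$, it follows from a single inequality with $h_{S,i}<0$.

Integrating~\eqref{eq:ode}, and writing $h_i=h_{S,i}$, gives
\[
F_S(z)=c_S-\sum_{i\notin S}\int_1^\infty zh_i\,\phi(vzh_i)F_{S\cup\{i\}}(vz)\,dv.
\]
In the sector, $\RE z^2\ge|z|^2/\sqrt2$, so
\[
\int_1^\infty|zh_i\,\phi(vzh_i)|\,dv\le2^{1/4}/2<1.
\]
By induction on $l=m-|S|$, the formula defines a holomorphic function bounded by $1+l\cdot l!\le(l+1)!$.
\end{proof}

\section{Solving the Bellman equation}\label{sec:solve}

The bound in the sector does not depend on the conditioning of $\Sigma$. This lets us cover an exponentially long range of $z$ with polynomially many power series.

\subsection{Discretization}

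Fix a regular pair and an integer $N\ge1$. Put $\eta=2^{-N}$ and $z_j=(9/8)^j$. Let $\ell\ge1$ be least with $z_\ell h_*\ge N+m$. Then~\eqref{eq:terminal} gives $|F_S(z_\ell)-c_S|\le\eta$, and $\ell\le\poly(L)+O(\log N)$. Define
\begin{align*}
f_{S,j}(w)&=F_S\big(z_j(1+w/8)\big),\\
K_{S,i,j}(w)&=\tfrac y8\,\phi\big(y(1+w/8)\big),\qquad y=z_jh_{S,i}.
\end{align*}
Equation~\eqref{eq:ode} becomes
\begin{equation}\label{eq:local}
f_{S,j}(w)=f_{S,j+1}(0)-\int_w^1\sum_{i\notin S}K_{S,i,j}\,f_{S\cup\{i\},j}.
\end{equation}
For $|w|\le2$ the point $z_j(1+w/8)$ lies in the sector, so there $|f_{S,j}|\le B:=(m+1)!$.

\begin{lem}\label{lem:kernel}
Each $K=K_{S,i,j}$ satisfies $\norm K_1\le1/8$. A rational polynomial $\hat K$ of degree at most $N$ with $\norm{\hat K-K}_1\le\eta$ can be computed in time $\poly(L,N)$.
\end{lem}
\begin{proof}
For $|w|\le2$ we have $\RE(1+w/8)^2\ge1/2$. Hence
\[
|K(w)|\le\frac{|y|e^{-y^2/4}}{8\sqrt{2\pi}}\le\frac1{16},
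\]
and~\eqref{eq:cauchy} gives the first claim. If $y^2\ge8N$, the same estimate gives $\norm K_1\le\eta$, and we take $\hat K=0$. Otherwise $\Pi_NK$ is within $\eta/16$ of $K$. It is the product of $y\phi(y)/8$ and a truncation of $\exp(-y^2(w/8+w^2/128))$. Since $y^2$ is rational and at most $8N$, both factors can be computed to the required accuracy in polynomial time.
\end{proof}

The algorithm sets $\hat f_{[m],j}=1$ and visits the other subsets in order of decreasing size. For each $S$ it sets $\hat f_{S,\ell}=c_S$. For $j=\ell-1,\dots,0$ it forms the polynomial
\begin{equation}\label{eq:scheme}
\hat f_{S,j+1}(0)-\int_w^1\Pi_N\sum_{i\notin S}\hat K_{S,i,j}\,\hat f_{S\cup\{i\},j}.
\end{equation}
It rounds the coefficients to multiples of $2^{-2N-2}$, which changes the polynomial by at most $\eta$ in $\norm\cdot_1$. The result is $\hat f_{S,j}$, and the output is $\hat f_{\emptyset,0}(0)$.

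\subsection{Error Bounds}

\begin{prop}\label{prop:additive}
The number $p(\Sigma,b)$ can be computed to $k$ bits in deterministic time $2^m\poly(L,k)$.
\end{prop}
\begin{proof}
A coordinate of variance zero either makes the probability zero or can be deleted. By Lemma~\ref{lem:regular}, applied with $k+1$, it then suffices to treat regular pairs.

Let $E_l$ be the maximum of $\norm{\hat f_{S,j}-f_{S,j}}_1$ over $j<\ell$ and $|S|=m-l$. Then $E_0=0$. We have $\norm{\hat K}_1\le1$, and $\Pi_N$ does not increase norms. By~\eqref{eq:cauchy}, the integrands in~\eqref{eq:local} and~\eqref{eq:scheme} therefore differ in norm by at most
\[
m(E_{l-1}+2B\eta)+mB\eta.
\]
The map $g\mapsto\int_w^1g$ has norm at most two. Adding the terminal error, the errors of the $\ell$ steps and the roundings gives
\[
E_l\le2m\ell E_{l-1}+8m\ell B\eta.
\]
By induction $E_m\le(10m\ell)^mB\,2^{-N}$. This is at most $2^{-k-1}$ for some $N=\poly(L,k)$. For each of the $2^m$ subsets the algorithm performs $O(m\ell)$ operations on polynomials whose degrees and coefficient lengths are $\poly(L,k)$.
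\end{proof}

A probability can be doubly exponentially small in $L$, so relative error needs a further step. It costs one additional constraint.

\begin{thm}\label{thm:upper}
Let $\mathcal P=\{x\in\R^T:Ax\le b\}$ be a rational polyhedron with $m$ constraints and standard Gaussian measure $p$. In deterministic time $2^m\poly(L,k)$ one can compute $p$ to $k$ bits, decide whether $p=0$, and, if $p>0$, compute $\ln p$ to $k$ bits.
\end{thm}
\begin{proof}
The first claim is Proposition~\ref{prop:additive}. We have $p>0$ exactly when $\mathcal P$ has an interior point, which linear programming decides. Suppose it does. The point $x^*$ of $\mathcal P$ nearest the origin is rational and can be found in polynomial time~\cite{KTK}. Put $\mathcal P'=\mathcal P-x^*$ and $a(y)=\langle x^*,y\rangle$, so that $a\ge0$ on $\mathcal P'$. For a standard Gaussian vector $Y$,
\[
p=e^{-|x^*|^2/2}\,U,\qquad U=\E\big[e^{-a(Y)};\,Y\in\mathcal P'\big].
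\]
The rational polyhedron $\mathcal P'$ contains the origin. It also contains a ball of radius $2^{-\poly(L)}$ within distance $2^{\poly(L)}$ of the origin. Contracting this ball toward the origin by a factor $2^{-\poly(L)}$ gives a ball in $\mathcal P'$ on which $|y|\le1$ and $a(y)\le1$. Hence $U\ge2^{-\poly(L)}$, and it suffices to compute $U$ to $k+\poly(L)$ bits.

Let $G\sim\mathcal N(0,1)$ be independent of $Y$, and put
\begin{align*}
H(u)&=\Prob\big(Y\in\mathcal P',\ a(Y)+G\le u\big)\\
&=\E\big[\Phi(u-a(Y));\,Y\in\mathcal P'\big].
\end{align*}
Since $\int_\R e^{-u}\Phi(u-a)\,du=e^{1/2-a}$,
\[
U=e^{-1/2}\int_\R e^{-u}H(u)\,du.
\]
For real $u$ we have $0\le H(u)\le\Phi(u)$. So for an integer $R\ge4$, the range $|u|>R$ contributes at most $2e^{-R}$. The function $H$ is entire and $|H(u)|\le e^{(\IM u)^2/2}$. We take $R=\poly(L,k)$ and apply Lemma~\ref{lem:interp} of the Appendix on each unit interval of $[-R,R]$. This requires $\poly(L,k)$ values of $H$ at rational points, each to $\poly(L,k)$ bits. Each value is a Gaussian probability with $m+1$ constraints, so Proposition~\ref{prop:additive} applies.
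\end{proof}

\section{Satisfiability can be written as a Gaussian integration problem}\label{sec:seth}

Fix integers $r\ge2$, $\Delta\ge1$ and $c\ge1$. Let $\Psi$ be an $r$-CNF on $n$ variables in which each variable occurs in at most $\Delta$ clauses. We identify an assignment with the set $S\subseteq[n]$ of its true variables. In this section, polynomial bounds in $n$ may depend on $r$, $\Delta$ and $c$, and $n$ is taken sufficiently large. Constants in $O(\cdot)$ are absolute.

\subsection{Clauses as Walks}

For a symmetric matrix $M$ with nonnegative integer entries put
\[
W_j(S)=\one^\top(M_S)^j\one,
\]
with $W_j(\emptyset)=0$. This is the total weight of the walks with $j$ steps inside $S$, where the weight of a walk is the product of the entries along it. In particular $W_0(S)=|S|$.

\begin{defn}
The \emph{signature} of $S$ is the vector $W(S)=(W_0(S),\dots,W_{r-1}(S))$.
\end{defn}

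\begin{lem}\label{lem:walks}
In polynomial time one can construct such a matrix $M$, of order $n$ and with entries at most $\poly(n)$, with the following property. The number of clauses of $\Psi$ violated by $S$ can be computed in polynomial time from $\Psi$ and $W(S)$ alone.
\end{lem}
\begin{proof}
Expand the indicator that a clause is violated as a multilinear polynomial, and sum over the clauses. The number of violated clauses takes the form
\[
V(S)=\sum_{U\subseteq S}\alpha_U.
\]
Call a nonempty set $U$ with $\alpha_U\ne0$ a \emph{term}. Each term is contained in the variable set of a clause, and its coefficient is an integer with $|\alpha_U|\le\Delta$.

Form a graph on $[n]$ by joining variables that share a clause and adding a loop at every vertex. A vertex has at most $d=r\Delta$ neighbors besides itself. Greedily choose a coloring $\chi:[n]\to[d^2+1]$ in which distinct vertices at distance at most two have different colors. A walk is then determined by its first vertex and its sequence of colors.

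A term is a clique, so its vertices have distinct colors. Call its vertex of least color its \emph{leader}. Distinct terms with the same leader have distinct color sets. The \emph{type} of a vertex $v$ consists of $\chi(v)$ and the set of pairs $(\chi(U),\alpha_U)$ for the terms $U$ led by $v$. The number of possible types is bounded in terms of $r$ and $\Delta$.

Consider sequences $t=(t_0,\dots,t_j)$ of types with strictly increasing colors, where $0\le j\le r-1$. Let $n_t(S)$ count the walks inside $S$ whose sequence of types is $t$. Let $\alpha(t)$ be the coefficient that $t_0$ lists for the set of colors of $t$, or zero if it lists none.

Suppose $\alpha(t)\ne0$. A walk with types $t$ starts at the leader of a term $U$ having the colors of $t$. Listing $U$ by increasing color gives a walk with the same start and the same colors, so the two walks coincide. Conversely, every term arises from exactly one such walk. Therefore
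\begin{equation}\label{eq:violated}
V(S)=\alpha_\emptyset+\sum_t\alpha(t)\,n_t(S).
\end{equation}

It remains to store the counts $n_t(S)$ in the signature. Label each edge, loops included, by the unordered pair of the types of its ends. Number the possible labels $0,1,2,\dots$; there are boundedly many. Put $D=n(d+1)^r$. Let $M_{vv'}=D^{r^e}$ if $vv'$ is an edge with label $e$, and let $M_{vv'}=0$ if it is not an edge. These entries are polynomial in $n$.

A walk with $j\le r-1$ steps that uses label $e$ exactly $\nu_e$ times has weight $D^{\sum_e\nu_er^e}$. As $\nu_e<r$, the exponent determines every $\nu_e$. There are fewer than $D$ walks with $j$ steps. Hence the base $D$ digits of $W_j(S)$ count the walks inside $S$ with each multiset of labels.

For $t=(t_0)$, the digit of $W_1(S)$ belonging to the label $\{t_0,t_0\}$ is $n_t(S)$, because only loops carry that label. For $j\ge1$, consider a walk with $j$ steps that uses each of $\{t_0,t_1\},\dots,\{t_{j-1},t_j\}$ once. Its types traverse each edge of the simple path $t_0,\dots,t_j$ exactly once, so they form $t$ or its reverse. The corresponding digit of $W_j(S)$ is thus $2n_t(S)$. Now~\eqref{eq:violated} gives $V(S)$.
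\end{proof}

\subsection{Walks as Frequencies}

Let $\Lambda$ be the maximum of $n^c$ and the largest row sum of $M$. Define
\[
Q=n\Lambda^r,\quad \eps=Q^{-5},\quad g=\eps^{r-1},\quad \Sigma=I-\eps M.
\]
Then $n^3\le Q\le\poly(n)$ and $\norm{\Sigma-I}\le\eps\Lambda\le Q^{-4}$. We also have $W_j(S)\le n\Lambda^j$, so every signature lies in $\mathcal W=\{0,\dots,Q\}^r$. Put
\[
q(S)=\one^\top\Sigma_S^{-1}\one=\sum_{j\ge0}\eps^jW_j(S),
\]
and for $w\in\mathcal W$ put $q_w=\sum_{j=0}^{r-1}\eps^jw_j$.

\begin{lem}\label{lem:gap}
Let $\theta=(q(S)-q_w)/g$. If $W(S)=w$ then $|\theta|\le2Q^{-4}$. Otherwise $|\theta|\ge1/2$.
\end{lem}
\begin{proof}
We have
\[
0\le q(S)-q_{W(S)}\le\sum_{j\ge r}n(\eps\Lambda)^j\le2Q\eps^r=2Q^{-4}g.
\]
The number $q_w/g$ is the integer with digits $w_0,\dots,w_{r-1}$ in base $Q^5$. Different vectors $w$ give different integers.
\end{proof}

Let $X\sim\mathcal N(0,\Sigma)$, with density $\phi_\Sigma$, and put
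\[
F(z)=\Prob(X\le z\one)=\int_{x\le0}\phi_\Sigma(x+z\one)\,dx.
\]
The integral defines an entire function. An imaginary part of $z$ multiplies the modulus of the integrand by $\exp(q([n])(\IM z)^2/2)$. Since $q([n])\le2n$,
\begin{equation}\label{eq:growth}
|F(z)|\le e^{n(\IM z)^2}.
\end{equation}

For real $z$, inclusion and exclusion gives $F(z)=\sum_S(-1)^{|S|}\Prob(X_S>z\one)$. Write $s=|S|$ and $\lambda=\Sigma_S^{-1}\one$, and define
\begin{align*}
I_S(a,\xi)&=\int_{\R_+^s}\exp\big(-a\lambda^\top x-\tfrac\xi2x^\top\Sigma_S^{-1}x\big)dx,\\
R_S(z)&=\frac{(-1)^s\,I_S(z,1)}{(2\pi)^{s/2}\sqrt{\det\Sigma_S}},
\end{align*}
with $R_\emptyset=1$. Substituting $X_S=z\one+x$ in each tail probability yields
\begin{equation}\label{eq:sum}
F(z)=\sum_{S\subseteq[n]}R_S(z)\,e^{-z^2q(S)/2}.
\end{equation}
Both sides are entire, so~\eqref{eq:sum} holds for all complex $z$.

We evaluate it near a distant point of the ray $\arg z=\pi/4$. Using the principal square root, put
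\[
\omega(u)=\frac{Q^3+Qu}{g},\qquad z(u)=e^{\im\pi/4}\sqrt{2\omega(u)}.
\]
Then $z(u)^2/2=\im\omega(u)$ and $\omega(0)=Q^{5r-2}$. Define
\[
\kappa=-\frac1{\sqrt{2\pi}\,z(0)},\quad\text{so that}\quad Q^{-3r}\le|\kappa|\le1.
\]
The next lemma shows that subsets of equal size have almost equal amplitudes. This is what prevents cancellation.

\begin{lem}\label{lem:amplitude}
Uniformly in $S$ and in the rectangle $|\RE u|\le Q$, $|\IM u|\le1$,
\[
R_S(z(u))=\kappa^{|S|}\big(1+O(n/Q)\big).
\]
\end{lem}
\begin{proof}
Let $S\ne\emptyset$ and $z=z(u)$. In the rectangle $|\omega(u)/\omega(0)-1|\le2/Q$, so $\arg z=\pi/4+O(1/Q)$. For $\zeta>0$, rescaling $x$ gives
\[
I_S(z,1)=\zeta^sI_S(\zeta z,\zeta^2).
\]
The right side is holomorphic in the sector where $|\arg\zeta|<\pi/4$ and $\RE(\zeta z)>0$, so the identity holds throughout this sector. By dominated convergence it also holds at $\zeta=e^{-\im\pi/4}$. With $a=\sqrt{2\omega(u)}$ we obtain
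\[
I_S(z,1)=e^{-\im\pi s/4}I_S(a,-\im).
\]
The Neumann series gives $1\le\lambda_i\le1+2Q^{-4}$ and $\norm{\Sigma_S^{-1}}\le2$. Using $|e^{\im y}-1|\le|y|$ for real $y$,
\begin{align*}
|I_S(a,-\im)-I_S(a,0)|&\le\int_{\R_+^s}|x|^2e^{-(\RE a)\one^\top x}dx\\
&=2s(\RE a)^{-s-2}.
\end{align*}
Furthermore $I_S(a,0)=a^{-s}/\prod_i\lambda_i$.

Put $a_0=\sqrt{2\omega(0)}\ge Q$. Both $a$ and $\RE a$ equal $a_0(1+O(1/Q))$. Both $\prod_i\lambda_i$ and $\det\Sigma_S$ equal $1+O(nQ^{-4})$. It follows that $I_S(a,-\im)=a_0^{-s}(1+O(n/Q))$. Since $z(0)=e^{\im\pi/4}a_0$, this proves the claim.
\end{proof}

For $w\in\mathcal W$ define the windowed transform
\begin{equation}\label{eq:window}
Y_w=\int_{-Q}^QF(z(u))\,e^{\im\omega(u)q_w}\phi(u)\,du.
\end{equation}

\begin{prop}\label{prop:detect}
If some subset has signature $w$, then $|Y_w|\ge\frac38Q^{-3rn}$. Otherwise $|Y_w|\le\frac18Q^{-3rn}$.
\end{prop}
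\begin{proof}
By~\eqref{eq:sum}, the subset $S$ contributes
\begin{equation}\label{eq:contribution}
\int_{-Q}^QR_S(z(u))\,e^{-\im(Q^3+Qu)\theta}\phi(u)\,du
\end{equation}
to $Y_w$, with $\theta$ as in Lemma~\ref{lem:gap}.

Suppose $W(S)=w$. Then $|S|=w_0$, and the phase $(Q^3+Qu)\theta$ has modulus at most $4/Q$. By Lemma~\ref{lem:amplitude}, the contribution is $\kappa^{w_0}(1+O(n/Q))$. After division by $\kappa^{w_0}$, each such contribution has real part at least $1/2$. If there is at least one, their sum has modulus at least $|\kappa|^{w_0}/2\ge Q^{-3rn}/2$.

Suppose $W(S)\ne w$, so that $|\theta|\ge1/2$. Move the path in~\eqref{eq:contribution} to the line $\IM u=-\operatorname{sign}\theta$, adding two vertical segments at $\RE u=\pm Q$. By Lemma~\ref{lem:amplitude}, $|R_S|\le2$ on the new path. On its horizontal part the exponential has modulus at most $e^{-Q/2}$, and $\int|\phi|\le e^{1/2}$. On its vertical parts the exponential has modulus at most one, and $|\phi|\le e^{(1-Q^2)/2}$. The contribution is therefore at most $4e^{-Q/2}$ in modulus.

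Together, the subsets of the second kind contribute at most $2^{n+2}e^{-Q/2}$. Since $Q\ge n^3$, this is at most $Q^{-3rn}/8$ for large $n$.
\end{proof}

\subsection{Complex Values from Centered Orthants}

Let $G\sim\mathcal N(0,1)$ be independent of $X$. For real $t$, the vector $(X-tG\one,\,-G)$ has covariance
\[
\Gamma(t)=\begin{bmatrix}\Sigma+t^2\one\one^\top&t\one\\t\one^\top&1\end{bmatrix}.
\]
For $0\le t\le\eps$,
\begin{equation}\label{eq:near}
\norm{\Gamma(t)-I}\le3Q^{-4}\le(n+1)^{-c}.
\end{equation}

\begin{lem}\label{lem:continue}
Let $\rho,K\le\poly(n)$ be positive integers. There is an explicit $N\le\poly(n)$ with the following property. Given the numbers $p(\Gamma(\eps j/N),0)$, $0\le j\le N$, to $5N$ bits, one can compute in polynomial time a polynomial that is within $2^{-K}$ of $F$ on the disc $|z|\le\rho$.
\end{lem}
\begin{proof}
Conditioning on $G$ gives
\[
C(t):=p(\Gamma(t),0)=\int_0^\infty F(tv)\phi(v)\,dv.
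\]
By~\eqref{eq:growth}, this integral is holomorphic for $|t|<1/\sqrt{2n}$. For $|t|\le1/(2\sqrt n)$ its modulus is at most $\int_0^\infty e^{v^2/4}\phi(v)dv<1$.

Write $F(z)=\sum_jf_jz^j$. The $j$th Taylor coefficient of $C$ is $f_j\mu_j$, where $\mu_j=\int_0^\infty v^j\phi(v)dv$. We have $\mu_0=1/2$, $\mu_1=1/\sqrt{2\pi}$ and $\mu_{j+2}=(j+1)\mu_j$. These moments are thus easy to compute, and all exceed $1/3$.

Since $8\eps\le1/(2\sqrt n)$, Lemma~\ref{lem:interp} applies to $w\mapsto C(\eps w)$ with $B=1$. It gives each $f_j$ with error at most $6\cdot2^{-N}\eps^{-j}$. Put $d=6n\rho^2+K+1$. Cauchy's estimate on $|z|=2\rho$ and~\eqref{eq:growth} give
\[
\sum_{j>d}|f_j|\rho^j\le e^{4n\rho^2}2^{-d}\le2^{-K-1}.
\]
On $|z|\le\rho$, the errors in $f_0,\dots,f_d$ contribute at most $6(d+1)(\rho/\eps)^d2^{-N}$. This is at most $2^{-K-2}$ for some $N=O(d\log(\rho/\eps))$. The remaining $2^{-K-2}$ covers rounding.
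\end{proof}

\subsection{The Lower Bound}

\begin{prop}\label{prop:reduction}
Satisfiability of $\Psi$ can be decided in deterministic polynomial time from polynomially many centered orthant probabilities of dimension $n+1$, each given to polynomially many bits. Their covariances satisfy~\eqref{eq:near}.
\end{prop}
\begin{proof}
Put $\rho=Q^{3r}$. Within distance $8$ of $[-Q,Q]$, the function $z(u)$ is holomorphic and $|z(u)|\le\rho$. By~\eqref{eq:growth}, the integrand of~\eqref{eq:window} is bounded there by $2^{\poly(n)}$.

Apply Lemma~\ref{lem:interp} on each unit interval of $[-Q,Q]$. It gives $Y_w$ within $Q^{-3rn}/16$ from polynomially many values of the integrand, each to polynomially many bits. Lemma~\ref{lem:continue} supplies the values of $F$, and the other factors are elementary functions.

The set $\mathcal W$ has polynomial size. By Proposition~\ref{prop:detect} we can therefore list all signatures that occur. By Lemma~\ref{lem:walks} we can test whether one of them belongs to an assignment that violates no clause.
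\end{proof}

To pass to general formulas we use the sparsification lemma~\cite{IPZ}. It states that for every $r$ and $\sigma>0$ there is a constant $C_0$ with the following property. Any $r$-CNF on $n$ variables can be written, in time $2^{\sigma n}\poly(n)$, as a disjunction of at most $2^{\sigma n}$ $r$-CNFs on the same variables, each with at most $C_0n$ clauses.

\begin{thm}\label{thm:seth}
Assume SETH, and fix $0<\delta<1$ and an integer $c\ge1$. No deterministic algorithm computes $p(\Gamma,0)$ to $k$ bits in time $(2-\delta)^m\poly(L,k)$ for all $k$ and all rational $m\times m$ covariances with $\norm{\Gamma-I}\le m^{-c}$. Under randomized SETH, no randomized algorithm does so with success probability $2/3$.
\end{thm}
\begin{proof}
Suppose there is such an algorithm, and write $2-\delta=2^{1-4\sigma}$. Given $r\ge2$ and an $r$-CNF on $n$ variables, apply the sparsification lemma with this $\sigma$.

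In each resulting formula, at most $\sigma n$ variables occur in more than $\Delta=\lceil rC_0/\sigma\rceil$ clauses. Substitute all possible values for these variables. This leaves at most $2^{2\sigma n}$ formulas of the kind considered in this section, which we still regard as formulas on $n$ variables.

By Proposition~\ref{prop:reduction}, each is decided in time $2^{(1-4\sigma)(n+1)}\poly(n)$. The total time is $2^{(1-2\sigma)n}\poly(n)$, which is at most $2^{(1-\sigma)n}$ for large $n$. Since $\sigma$ does not depend on $r$, this contradicts SETH.

For a randomized algorithm, answer each query by the median of $\poly(n)$ independent runs. All answers are then accurate with probability at least $2/3$.
\end{proof}

\section{Linearly many bits}\label{sec:eth}

The number of bits used in Theorem~\ref{thm:seth} is a polynomial in $m$ of large degree. We now show that under ETH the cost is exponential already for $k=O(m)$, although this argument does not identify the base.

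We use a theorem of Dell, Husfeldt, Marx, Taslaman and Wahl\'en~\cite{DHMTW}: the permanent of a $\{-1,0,1\}$ matrix with $\nu$ nonzero entries cannot be computed in time $2^{o(\nu)}$ unless the counting version of ETH fails. ETH implies its counting version. Their reduction is deterministic, so the statement carries over to randomized algorithms under randomized ETH.

\begin{thm}\label{thm:eth}
Under ETH, no deterministic algorithm computes $p(\Sigma,b)$ to $k$ bits for all inputs in time $2^{o(m+k)}\poly(L)$. Under randomized ETH the same holds for randomized algorithms.
\end{thm}
\begin{proof}
The function $\Phi$ has a complex zero $z_*$. Otherwise Hadamard's factorization theorem would make it the exponential of a polynomial, which is incompatible with its limits on the real line. The zero is simple because $\Phi'=\phi$ never vanishes. We fix one such zero and an integer $\rho>|z_*|$. Newton's method, from a fixed starting point, computes $z_*$ in time polynomial in the number of bits.

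Let $P$ be a $\{-1,0,1\}$ matrix of order $n$ with $\nu$ nonzero entries. We may assume it has no zero row or column, so $n\le\nu$. Put $m=2n$ and
\[
M=\begin{bmatrix}0&P\\P^\top&0\end{bmatrix},\qquad R_{ij}=\frac{M_{ij}}{d_id_j},
\]
where $d_i$ is the number of nonzero entries in row $i$ of $M$. Then $\norm R\le1$ and $\prod_id_i\le4^\nu$.

Consider $H(t,z)=p(I+tR,z\one)$, written as the integral over $x\le0$ of the Gaussian density at $x+z\one$. For complex $t$ with $|t|\le1/4$ we have $\norm{(I+tR)^{-1}-I}\le1/3$. Hence
\[
\RE\,(x+z\one)^\top(I+tR)^{-1}(x+z\one)\ge\tfrac13|x|^2-7m|z|^2.
\]
Also $|\det(I+tR)|\ge(3/4)^m$. So $H$ is holomorphic and bounded by $2^{O(m)}$ for $|t|\le1/4$ and $|z|\le8\rho$.

Let $h(z)$ be the coefficient of $t^n$ in $H(t,z)$. By Cauchy's estimate it too is bounded by $2^{O(m)}$ on $|z|\le8\rho$. Plackett's identity~\cite{Plackett} states that differentiating $p(\Sigma,b)$ in the off-diagonal entry $\Sigma_{ij}=\Sigma_{ji}$ is the same as applying $\partial_{b_i}\partial_{b_j}$. Therefore
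\[
h(z)=\frac1{n!}\Big(\sum_{i<j}R_{ij}\partial_{b_i}\partial_{b_j}\Big)^n\prod_{i=1}^m\Phi(b_i)\,\Big|_{b=z\one}.
\]
At $z=z_*$ a term vanishes unless every factor is differentiated. There are exactly $m$ derivatives, so the surviving terms are the perfect matchings, each occurring $n!$ times. Thus
\[
h(z_*)=\phi(z_*)^m\,\frac{\operatorname{per}P}{\prod_id_i}.
\]
The integer $\operatorname{per}P$ is consequently determined by $O(\nu)$ bits of $h(z_*)$.

Lemma~\ref{lem:interp}, applied to $w\mapsto h(\rho w)$, gives these bits from $O(\nu)$ values of $h$ at rational points of $[0,\rho]$, each to $O(\nu)$ bits. For each such point $z$, the same lemma applied to $w\mapsto H(w/32,z)$ gives the coefficient $32^{-n}h(z)$ to the required accuracy from $O(\nu)$ values of $H$, each to $O(\nu)$ bits. These values are Gaussian probabilities with $m\le2\nu$, $k=O(\nu)$ and $L\le\poly(\nu)$. An algorithm as in the statement would therefore compute $\operatorname{per}P$ in time $2^{o(\nu)}$.
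\end{proof}

\section{Conclusion}\label{sec:conclusion}

A dynamic program with one scalar value function for each subset of constraints evaluates every rational Gaussian polyhedral probability to $k$ significant bits in time $2^m\poly(L,k)$. Under SETH, no method that is polynomial in the input length and the number of digits has a smaller base, even for volumes of spherical simplices that are nearly right-angled.

For additive error, Monte Carlo sampling needs $O(4^k)$ samples. Choosing the better of the two methods costs $2^{O(\min\{m,k\})}\poly(L,k)$, and under randomized ETH the $O$ in this exponent cannot be replaced by $o$. Both of our lower bounds are conditional and concern high precision. We have not determined whether the base two is forced already when $k$ is a large constant multiple of $m$.

\section{Appendix}

The following interpolation estimate is standard. We include a proof to fix the constants.

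\begin{lem}\label{lem:interp}
Let $f$ be holomorphic on a neighborhood of the disc $|w|\le8$, with $|f|\le B$ on that disc and $B\ge1$. Let $N\ge1$, and let $P$ be a polynomial of degree at most $N$ with $|P(j/N)-f(j/N)|\le2^{-5N}$ for $0\le j\le N$. Then
\[
|P(w)-f(w)|\le2^{1-N}B\qquad\text{for }|w|\le1.
\]
The same bound holds for $|\int_0^1(P-f)|$ and for the modulus of each Taylor coefficient of $P-f$ at zero.
\end{lem}
\begin{proof}
Let $P_0$ interpolate the exact values, and put $\psi(w)=\prod_{j=0}^N(w-j/N)$. Hermite's remainder formula reads
\[
f(w)-P_0(w)=\frac1{2\pi\im}\oint_{|\zeta|=8}\frac{\psi(w)f(\zeta)}{\psi(\zeta)(\zeta-w)}\,d\zeta.
\]
For $|w|\le1$ its modulus is at most $\frac87(2/7)^{N+1}B\le2^{-N}B$.

On the same disc, the $j$th Lagrange polynomial has modulus at most $(2N)^N/(j!(N-j)!)$. These bounds sum to $(4N)^N/N!\le11^N$. Hence $|P-P_0|\le11^N2^{-5N}\le2^{-N}$, which proves the first claim. The others follow by integration and by Cauchy's estimate.
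\end{proof}

\end{document}
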